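# Stopping times and a single optimality equation

Claude

*Autonomous unpublished manuscript*

**Summary:** Wessels' theorem on the successive approximation methods generated by stopping times is derived from one equation on the set of histories. The proof uses no compactness, fixed point theorem, optional sampling or earlier result on Markov decision processes.

## 0. Introduction.

We deal with discounted Markov decision processes having finitely many states and decisions. Wessels [1] attaches to each stopping time $\tau$ an operator $U_\tau$, which optimizes up to time $\tau$ against a given terminal reward. His main theorem ([1], theorem 3.1) says when $U_\tau$ is a contraction, gives its exact contraction radius, and identifies its fixed point with the optimal value $v^*$.

The substantial points are that the maximum defining $U_\tau$ is attained and that $U_\tau v^*=v^*$. In [1] the first rests on Tychonov's theorem and on continuity of the return in the decision rule. The second is obtained by splicing two decision rules at time $\tau$ and quoting the optimality of memoryless rules. Another standard route to the second point is to solve the ordinary optimality equation, form the associated supermartingale (see [2]) and stop it at $\tau$. That route still needs a separate argument for the first point. Extensions of the method are found in [3], [4], and a version for one fixed policy, based on the strong Markov property, in [5].

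Here one equation settles both points. It prescribes "go ahead optimally" on the histories where $\tau$ has not yet occurred, and "take the terminal reward" on the others. *When the terminal reward is $v^*$, the value of the unstopped problem satisfies both prescriptions at every history.* So it solves the equation for every $\tau$ at once, and we never condition on more than one transition. The same equation yields the two supplementary theorems of [1] on memoryless rules. The second of these is only sketched in [1], and it needs at least two states.

The tools are old, and all are proved below. Taking histories as states is classical [6]. The comparison argument of lemma 1.1 is that of Blackwell [7] and Denardo [8], and lemma 2.1 adapts the textbook argument for unstopped problems (e.g. [9]). The computation of the radius is that of [1], shortened. What is offered is the arrangement, which makes the other machinery unnecessary.

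## 1. Stopping times and returns for a fixed decision rule.

Let $S=\{1,\dots,N\}$ be the state space, $K$ a finite nonempty set of decisions, and $0<\beta<1$ the discount factor. Decision $k$ in state $i$ earns $r_i^k$ and leads to state $j$ with probability $p_{ij}^k$.

**Notations.**

- $H=\bigcup_{n\ge1}S^n$ is the set of *histories*; it contains $S$.
- $\bar h$ is the last state of $h\in H$, and $h\gamma$ is $h$ followed by the finite, possibly empty, sequence $\gamma$.
- Inequalities between functions are pointwise, $\|\cdot\|$ is the supremum norm, and $\mathbf 1=(1,\dots,1)$.

**Definition 1.1.**

a. A *decision rule* is a map $D:H\to K$. It is *memoryless* if $D(h)$ depends only on $\bar h$.

b. A *stopping time* is a map $\tau:S^\infty\to\{0,1,\dots,\infty\}$ such that, for finite $n$, the first $n+1$ states of a path decide whether $\tau=n$. It is *nonzero* if $\tau\ge1$ on every path.

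c. Its *go ahead set* $A$ consists of the histories $(i_0,\dots,i_n)$ such that $\tau>n$ on the paths that begin in this way.

Thus $\tau$ is the first time at which the history is outside $A$. Nonempty initial segments of members of $A$ belong to $A$.

Fix $\tau$ and a terminal reward $v\in\mathbb R^N$. Under a rule $D$ we may start from any history $h_0=h$. Writing $x_n=\bar h_n$, we pass from $h_n$ to $h_{n+1}=h_nj$ with probability $p_{x_nj}^{D(h_n)}$. Let $\sigma=\inf\{n\ge0: h_n\notin A\}$.

**Definition 1.2.** The *return* of $D$ from $h$ is

$$W^D(h)=E_h^D\Big[\sum_{n<\sigma}\beta^n r_{x_n}^{D(h_n)}+\beta^\sigma v(x_\sigma)\Big],$$

where the last term is $0$ if $\sigma=\infty$. For $h=i\in S$ we have $\sigma=\tau$, and we write $(L_\tau^Dv)(i)=W^D(i)$, as in [1].

All returns are bounded in absolute value by $\|r\|/(1-\beta)+\|v\|$. For bounded $X:H\to\mathbb R$ put

$$Q^kX(h)=r_{\bar h}^k+\beta\sum_{j\in S}p_{\bar hj}^kX(hj),\qquad
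F^DX(h)=\begin{cases}Q^{D(h)}X(h)&\text{if }h\in A,\\ v(\bar h)&\text{if }h\notin A.\end{cases}$$

Conditioning on the first transition gives

$$W^D=F^DW^D.\tag{1}$$

**Lemma 1.1.** Let $X$ be bounded. If $X\le F^DX$, then $X\le W^D$. If $X\ge F^DX$, then $X\ge W^D$.

**Proof.** Put $Z=X-W^D$ in the first case and $Z=W^D-X$ in the second, and let $\delta=\max(0,\sup Z)$. By (1), $Z\le0$ outside $A$, while for $h\in A$

$$Z(h)\le\beta\sum_jp_{\bar hj}^{D(h)}Z(hj)\le\beta\delta .$$

Hence $\delta\le\beta\delta$, so $\delta=0$. ∎

## 2. Stopping times and the optimality equation.

Let $W(h)=\sup_DW^D(h)$, and consider the equation $X=FX$, where

$$FX(h)=\begin{cases}\max_kQ^kX(h)&\text{if }h\in A,\\ v(\bar h)&\text{if }h\notin A.\end{cases}\tag{2}$$

Always $F^DX\le FX$. Call $D$ *greedy for* $X$ if $F^DX=FX$. Such a rule exists: choose a maximizing $k$ at each $h$.

**Lemma 2.1.**

a. If $D$ is greedy for $W$, then $W^D=W$.

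b. $W$ is the unique bounded solution of $X=FX$.

**Proof.**

a. Every rule $C$ satisfies $W^C=F^CW^C\le F^CW\le FW$. Taking the supremum over $C$ gives $W\le FW=F^DW$. So $W\le W^D$ by lemma 1.1, and hence $W=W^D$.

b. For this $D$ we have $FW=F^DW^D=W$. Now let $X$ be any bounded solution. Then $X\ge F^CX$ for every $C$, with equality if $C$ is greedy for $X$. By lemma 1.1, $X\ge W^C$ for every $C$, with equality for some $C$. So $X=W$. ∎

**Notation.** By part a, a single rule maximizes all components of $L_\tau^Dv$. We write

$$U_\tau v=\max_DL_\tau^Dv .$$

This is the restriction of $W$ to $S$. For $\tau\equiv\infty$ it does not depend on $v$ and is the optimal value $v^*$, denoted $U_{A_\infty}0$ in [1].

**Lemma 2.2.** $W(h)$ depends on $h$ only through $\bar h$ and the set $A_h=\{\gamma: h\gamma\in A\}$.

**Proof.** By definition 1.2, $W^D(h)$ is determined by $\bar h$, $A_h$ and the map $\gamma\mapsto D(h\gamma)$. As $D$ varies, this map runs through all $K$-valued maps on finite sequences, whatever $h$ is. ∎

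## 3. The optimization procedures.

The theorems are numbered as in [1]. The *contraction radius* $\nu_\tau$ is the least Lipschitz constant of $U_\tau$ on $(\mathbb R^N,\|\cdot\|)$. Put $\rho_\tau^D=\max_iE_i^D\beta^\tau$, with $\beta^\infty=0$.

**Theorem 3.1** (Wessels). For every stopping time $\tau$:

a. $U_\tau$ is a strict contraction exactly when $\tau$ is nonzero;

b. $\nu_\tau=\max_D\rho_\tau^D$;

c. $U_\tau v^*=v^*$, and for nonzero $\tau$ this fixed point is unique and $U_\tau^nv\to v^*$ for all $v$;

d. $\nu_\tau\le\nu_{\tau'}$ for every stopping time $\tau'\le\tau$.

**Proof.**

b. When all $r_i^k$ are replaced by $0$, $(L_\tau^D\mathbf 1)(i)$ becomes $E_i^D\beta^\tau$. So $\rho=\max_D\rho_\tau^D$ exists by lemma 2.1. For every $D$ and $i$,

$$(L_\tau^Dv)(i)-(L_\tau^Dw)(i)=E_i^D\big[\beta^\tau(v-w)(x_\tau)\big]\le\rho\,\|v-w\| .$$

Hence $U_\tau v\le U_\tau w+\rho\|v-w\|\mathbf 1$, and by symmetry $\nu_\tau\le\rho$. Conversely, for $t>0$,

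$$(L_\tau^D0)(i)+t\,E_i^D\beta^\tau\le (U_\tau(t\mathbf 1))(i)\le (U_\tau0)(i)+t\,\nu_\tau .$$

Dividing by $t$ and letting $t\to\infty$ gives $\rho\le\nu_\tau$.

a. If $\tau$ is nonzero, then $\nu_\tau\le\beta$ by b. Otherwise $\tau=0$ on all paths from some state, and b gives $\nu_\tau=1$.

d. This follows from b, since $\beta^\tau\le\beta^{\tau'}$.

c. Let $X$ be the function $W$ of the unstopped problem, whose go ahead set is $H$. For that problem all the sets in lemma 2.2 coincide. Lemmas 2.1 and 2.2 therefore give, at *every* history $h$,

$$X(h)=\max_kQ^kX(h)\qquad\text{and}\qquad X(h)=v^*(\bar h).$$

Now take any $\tau$, and $v=v^*$. Both lines of (2) equal $X(h)$, so $X=FX$. By uniqueness, $X$ is also the function $W$ of this problem. Restriction to $S$ gives $U_\tau v^*=v^*$. The remaining assertions follow from $\|U_\tau^nv-v^*\|\le\nu_\tau^n\|v-v^*\|$. ∎

This completes the proof of the main theorem. The rest of the section uses the same equation to decide when memoryless rules suffice for computing $U_\tau v$.

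**Definition 3.1.** $\tau$ is *transition memoryless* if, for some $S_0\subset S$ and $T\subset S^2$,

$$A=\{(i_0,\dots,i_n): i_0\notin S_0\text{ and }(i_{m-1},i_m)\notin T\text{ for }1\le m\le n\}.$$

So the process stops at once if it starts in $S_0$, and otherwise on its first transition in $T$.

**Theorem 3.2** (Wessels). If $\tau$ is transition memoryless, then for each $v$ some memoryless $D$ satisfies $L_\tau^Dv=U_\tau v$.

**Proof.** For $h\in A$ the state $\bar h$ determines $A_h$, and hence each $A_{hj}=\{\gamma:j\gamma\in A_h\}$. By lemma 2.2 it then determines each $Q^kW(h)$. So a rule greedy for $W$ can be chosen memoryless, and lemma 2.1a applies. ∎

The case $S_0=T=\emptyset$ is the classical optimality of memoryless rules, which appears here as a consequence.

**Theorem 3.3.** Let $N\ge2$ and $0<\beta<1$, and let $\tau$ not be transition memoryless. Then there are $K$, $p$, $r$ and $v$ for which no memoryless $D$ satisfies $L_\tau^Dv=U_\tau v$.

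**Remark.** The condition $N\ge2$ is absent from [1], but it is needed. For $N=1$ the stopping time $\tau\equiv2$ is not transition memoryless, yet repeating a decision with the largest reward is always optimal.

**Proof.** There are $g,h\in A$ and $j\in S$ with

$$\bar g=\bar h,\qquad gj\notin A,\qquad hj\in A .$$

Otherwise induction on the length would show that $A$ has the form of definition 3.1, with $S_0=S\setminus A$ and $T=\{(\bar e,l):e\in A,\ el\notin A\}$.

Let $\varepsilon=(1-\beta)/2$ and $K=\{\varepsilon,\tfrac12\}$. For $s\in S$, $k\in K$ and $l\ne j$ put

$$p_{sj}^k=k,\quad p_{sl}^k=\frac{1-k}{N-1},\qquad r_j^k=-2,\quad r_l^k=0,\qquad v(j)=1,\quad v(l)=0 .$$

Since $r\le0$ and $v\le1$, we have $W\le1$. Let $e$ be a history with $\bar e\ne j$. Then $W=FW$ gives $W(e)\le\beta$, and the constant rule $\varepsilon$ gives $W(e)\ge-2\varepsilon\sum_{n\ge1}\beta^n=-\beta$. On the other hand,

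$$W(gj)=1>\beta,\qquad W(hj)\le-2+\beta<-\beta .$$

So $Q^kW(g)$ is strictly increasing in $k$ and $Q^kW(h)$ is strictly decreasing. A rule greedy for $W$ therefore has $D(g)=\frac12$ and $D(h)=\varepsilon$, and is not memoryless.

It remains to show that $L_\tau^Dv=U_\tau v$ forces $D$ to be greedy for $W$. If $e\in A$ and $W^D(e)=W(e)$, then

$$W(e)=Q^{D(e)}W^D(e)\le Q^{D(e)}W(e)\le W(e).$$

So $D(e)$ is a maximizer. Since all transition probabilities are positive, also $W^D(el)=W(el)$ for every $l\in S$. As $W^D=W$ on $S$, induction on the length covers all of $A$. ∎

**Conclusion.** A stopping time only selects which line of (2) applies at a given history. The optimal value satisfies both lines, and so all the procedures share it as their fixed point.
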